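# The Recourse of Robust Learning-Augmented Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classic treap or skip list draws the priority (height) of an item once and never changes it. RobustSL, the consistent and robust skip list of Zeynali, Kamali, and Hajiesmaili (ICML 2024), instead rebuilds itself periodically. We ask how many priority changes consistency and robustness require, and find that the answer depends on the form of the predictions. With no changes, the two guarantees are incompatible, and we determine the optimal trade-off. With numerical predictions, even unnormalized ones, a new treap achieves both guarantees with at most four changes per update. When only the ranking of the items is predicted, $\Theta(\log\log n)$ changes per update are necessary and sufficient, both for skip lists and for treaps whose priorities ignore key values.

## 1 Introduction

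A dictionary stores a set of ordered keys under searches, insertions, and deletions. Treaps [13] and skip lists [12] are among its simplest implementations. Each item receives a random priority on arrival, the priorities determine the structure, and every operation takes $O(\log n)$ expected time. Neither structure needs to know $n$, and an update never alters the priority of another item.

Learning-augmented dictionaries bias the priorities using predictions about future searches. Such a structure is *consistent* if items predicted to be popular are found quickly, and *robust* if all items are found in $O(\log n)$ time whatever the predictions are. Lin, Luo, and Woodruff [11] order the priorities by predicted popularity, which works when that order is random relative to the keys. Chen et al. [7] obtain consistency for every key order.

Zeynali, Kamali, and Hajiesmaili [15] show that neither of these treaps is robust, and they give a skip list, RobustSL, with both guarantees (see also Fu et al. [9]). Goyal, Sridhar, and Zheng [10] extend this to treaps and other biased structures by raising all small predictions to about $1/n$.

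These robust solutions use a threshold that depends on $n$, and the dynamic ones [10, 15] rebuild when it becomes outdated. A single update can then change the priorities of nearly all items. We ask whether this is unavoidable: *how many priorities must an update change?* We call this number the *recourse*.

**Contributions.** Below, $C$ is the consistency and $N$ is the largest size the dictionary ever reaches.

- In §3, we show that zero recourse is impossible for every online treap or skip list. With predicted frequencies, the best robustness of a treap exceeds $\log n$ by a factor of up to $\Theta(1+\log\log N/\log C)$. If predictions are renormalized as items come and go, the robustness is at least $n/32$ for every finite $C$.

- In §4, we present `SteadyTreap`. Given arbitrary positive scores with current total $W$, it finds an item of score $w$ in $O(1+\min\{\log(W/w),\log n\})$ expected time. Every update changes at most four priorities. Thresholding needs rebuilding, and it replaces $W$ by an upper bound fixed in advance [10, §6]. Layering by rank [2, 5] changes $\Theta(\log\log n)$ priorities.

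- In §5, we show that rank predictions, which are all that the treap of [11] uses, are more expensive. For treaps that ignore key values, the optimal recourse is $\log\log n/\log C$ as $n\to\infty$, up to a factor that tends to $1$ as $C$ grows. For skip lists, a lower bound of the same order holds for every key order, even offline.

## 2 Preliminaries

We write $\log$ for $\log_2$ and $n$ for the current number of items. The update sequence is fixed in advance, and expectations are over the coins of the data structure. Revising a prediction counts as a deletion followed by an insertion.

### 2.1 Predictions and Optimality

We consider three kinds of predictions. Each gives every stored item $x$ a *rarity* $\lambda(x)\ge1$.

- **Frequencies.** Item $x$ arrives with $\hat f_x>0$, and the stored values always sum to at most $1$. Here $\lambda(x)=1/\hat f_x$.
- **Scores.** Item $x$ arrives with any $w_x>0$. Here $\lambda(x)=W/w_x$, where $W$ is the current total. Thus the predicted frequencies $w_x/W$ sum to exactly $1$ at all times.
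- **Ranks.** Item $x$ arrives with its position in a popularity order of the stored items. Here $\lambda(x)$ is its current position.

**Definition 2.1 (Consistency and robustness).** A dictionary is *$C$-consistent*, for $C\ge1$, if after every update the expected cost of searching for any stored $x$ is at most $C\log(2\lambda(x))$. It has *robustness* $R(\cdot)$ if this expected cost is at most $R(n)$ whenever at most $n$ items are stored.

This is the per-item form of consistency proved in [7, 10, 15]. If the predictions agree with the search distribution $f$, it bounds the average cost by $C(1+H(f))$, where $H$ is the entropy. For ranks, this holds because the $r$-th largest frequency is at most $1/r$.

### 2.2 Treaps and Skip Lists

In a treap, priorities come from a totally ordered set. An item is *higher* than another if its priority is larger, with ties going to the smaller key. Item $y$ lies on the search path for $z$ exactly when it is the highest item in the closed interval between $y$ and $z$. The cost of a search is the number of nodes on the path, so the root has depth $1$.

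In a skip list, priorities are integer heights. A search starts at the header on the highest occupied level, moves right or down at unit cost, and stops on reaching its target.

The same heights also define a treap [8, 14], and the skip-list cost of $x$ is at least its depth in that treap. Indeed, the search steps right onto $x$ and onto each of its smaller ancestors. The larger ancestors have distinct heights above that of $x$, so each accounts for a down step.

The *recourse* of an update is the number of items that are stored both before and after it and whose priority it changes. A structure is *frozen* if its recourse is always zero. It is *key-oblivious* if the joint distribution of its priorities over time does not depend on the key values, where items are identified by insertion time. The priority rules of [7, 9–13, 15] are key-oblivious. Our lower bounds place no limit on memory or computation.

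### 2.3 Weighted and Layered Treaps

We use two known tools. Part (a) below is the weighted treap bound of Seidel and Aragon [13], and part (b) is the layering argument of [7]. Throughout, the $E_x$ are independent exponential variables of mean $1$, drawn at insertion.

**Lemma 2.2 (Appendix A.1).**

(a) Suppose the items of a subset $A$ of a treap are ordered by $v_y/E_y$, for fixed weights $v_y>0$ with total $V$. In expectation, a search for $z$ visits at most $2+2\ln(V/\min_y v_y)$ items of $A$. If $z\in A$, it visits at most $1+2\ln(V/v_z)$.

(b) Let $\gamma\ge2$. Suppose the items are divided into fixed classes $c\ge1$ of size at most $2^{\gamma^c+1}$ and have lexicographic priorities $(-c,1/E_x)$. In expectation, a search visits at most $8\gamma^c$ items of classes $1,\dots,c$.

Doubly exponential classes go back to working-set structures [2, 5, 6]. For a fixed key set, Bose et al. [4] combine weighted and logarithmic depth in one search tree. We know of no earlier lower bounds on the recourse of these structures.

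## 3 Dictionaries with Frozen Priorities

A weighted treap is frozen and consistent, and an ordinary treap is frozen and robust. Storing every item in both gives both guarantees [10]. Zeynali et al. [15] argue informally that a single treap cannot do this. We prove that they are right for frozen priorities, and that the obstacle applies equally to skip lists. The lower bounds in this section allow a priority to depend on the keys and on the entire past.

**Theorem 3.1 (Appendix A.3).** Every frozen $C$-consistent online treap or skip list for scores or ranks has $R(n)\ge n/32$. Even if there are no deletions, it has $R(n)\ge\frac14(n/4)^{1/(4C)}$.

The first bound uses sequences of length exponential in $n$, while the second uses only $n$ insertions. For frequencies the loss is smaller, and we determine it up to absolute constants.

**Theorem 3.2 (Appendix A.4).** Let $C\ge16$ and $\max\{16,\log N\}\le n\le N$. On sequences that never store more than $N$ items, the best robustness of a frozen $C$-consistent online treap for frequencies is
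$$R(n)=\Theta\left(\log n\cdot\Big(1+\frac{\log(\log N/\log n)}{\log C}\Big)\right).$$
The lower bound also holds for skip lists. One key-oblivious treap attains the upper bound for all $n$ and $N$.

The hard sequences insert batches of increasingly popular items into nested random windows. A random window lies deep in the existing tree, so consistency forces a constant fraction of each batch above all older items in its window. We then delete all but a few items of each batch. The survivors remain stacked batch above batch, and one search pays for all of them.

## 4 Consistent and Robust Dictionaries with Constant Recourse

For frequencies, one change per update is enough. Number the items $1,\dots,n$, and on a deletion give the freed number to the last item. If item $x$ has number $i$, give it weight $\hat f_x+1/i^2$. Lemma 2.2(a) then yields both guarantees.

Scores are harder. Inserting one enormous score makes every other item unpopular, and deleting it restores them all at once. A threshold at $W/n$ can therefore be crossed by almost all items in every update.

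### 4.1 `SteadyTreap`, a Treap with Recourse Four

**Intuition.** An item can be rare because many items have about the same score, or because some item has a much larger score. We measure these two effects separately by placing the items in a grid. An item's row reflects the first effect, and its position within the row reflects the second. An update adds or removes only one cell, so only one row shifts. The grid loses an additive $O(\log\log n)$ in depth. This matters only for about $\log n$ items of largest score, which get a tier of their own.

**Algorithmic details.** Item $x$ belongs to *bucket* $\lfloor\log w_x\rfloor$. The items of a bucket of size $k$ occupy its *slots* $1,\dots,k$. A new item takes the next slot. On a deletion, the item in the last slot moves to the freed slot.

*Row* $s$ consists of the cells $(b,s)$ for which bucket $b$ has at least $s$ items. Set
$$L=\lceil\log(n+1)\rceil,\qquad q_s=\lceil\log(n+s)\rceil .$$
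In row $s$, we *mark* the $q_s$ cells with largest $b$, or all cells if there are fewer. The offset $s$ makes different rows change their quotas at different values of $n$.

The priorities are the following pairs, compared lexicographically.

| Tier | Items | Priority |
|---|---|---|
| hot | the $L$ largest scores, ties broken by insertion time | $(3,\ w_x/E_x)$ |
| warm | other items in a marked cell $(b,s)$ | $(2,\ 1/(sE_x))$ |
| cold | all remaining items | $(1,\ 1/E_x)$ |

### 4.2 Theoretical Analysis of `SteadyTreap`

**Theorem 4.1 (Appendix A.5).** `SteadyTreap` is $8$-consistent for scores. Every search, successful or not, has expected cost at most $4\log n+O(1)$.

For running times, we assume that arithmetic on scores, computing $\lfloor\log w\rfloor$, and sampling $E_x$ take constant time.

**Theorem 4.2 (Appendix A.6).** `SteadyTreap` is key-oblivious and uses $O(n)$ space. Every update has recourse at most $4$ and takes $O(\log n)$ expected time, without amortization.

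### 4.3 Extension to Other Structures

The same grid turns scores into slowly changing frequencies.

**Proposition 4.3 (Appendix A.7).** Given scores, one can deterministically maintain values $\hat f_x$ such that $\sum_x\hat f_x\le1$, $\hat f_x\ge1/(5n^2)$, and $\log(1/\hat f_x)=O(\log(2W/w_x))$. Each update changes at most $\log^*n+O(1)$ of these values.

The randomized biased skip list [1] draws each height independently from the item's weight $v_x\ge1$, and finds $x$ in $O(1+\log(V/v_x))$ expected time, where $V$ is the total weight. If $N$ is known, we may take $v_x=5N^2\hat f_x$. This gives a consistent and robust skip list for scores with recourse $\log^*n+O(1)$.

## 5 Dictionaries with Rank Predictions

With ranks, the standard approach keeps doubly exponential classes and moves one item across each boundary per update [2, 5]. We show that this is optimal for key-oblivious treaps, including the leading constant for large $C$.

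**Theorem 5.1 (Appendix A.8).**

(a) For $C\ge16$, there is a key-oblivious $C$-consistent treap for ranks with robustness $O(\log n)$ and recourse at most $\log\log n/\log\lfloor C/8\rfloor$. Here $n\ge2$ bounds the size before and after the update.

(b) Fix $C\ge1$ and $0<\varepsilon<1/4$. On $n$ insertions that each arrive at rank $1$, every key-oblivious $C$-consistent treap has expected recourse per insertion at least
$$(1-4\varepsilon-o(1))\,\frac{\log\log n}{\log(24C/\varepsilon)}\qquad(n\to\infty).$$

Theorems 4.2 and 5.1 separate scores from ranks within the same class of structures. The proof of (b) shows that, for every sufficiently large $m$, items change priority nearly once on average while their rank grows from $m$ to $m^{O(C/\varepsilon)}$. Otherwise, items with geometrically spaced ranks would keep nearly sorted priorities, and some key order would turn them into a long path.

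For skip lists, a counting argument removes the assumption of key-obliviousness.

**Theorem 5.2 (Appendix A.9).** Consider $n\ge4$ insertions with arbitrary keys, each arriving at rank $1$. Every skip list that is $C$-consistent on this sequence, even if it knows the sequence in advance, has expected recourse per insertion at least
$$\frac18\left\lfloor\frac{\log\log(n/2)}{\log\lceil1000C^2\rceil}\right\rfloor .$$

For a large constant $C$ and known $N$, this is tight. Take the classes in the proof of Theorem 5.1(a) with $\gamma=2$, and give class $c$ weight proportional to $2^{-2^{c+1}}$ in a biased skip list.

In these sequences, the rank of an item is its working-set number, counting insertions as accesses. Hence a skip list that is always ready to find any item within the working-set bound must also change $\Omega(\log\log n)$ heights per operation.

## 6 Conclusion

A single treap or skip list cannot be consistent and robust unless it revises priorities, but it need not rebuild. Four changes per update suffice for a treap with numerical predictions, while ranks require $\Theta(\log\log n)$ in the models of §5.

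Two cases remain open. We do not know whether a treap that inspects the keys can handle ranks with $o(\log\log n)$ recourse. We also do not know whether a skip list can handle scores with constant recourse.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.2

(a) Let $S_y$ be the weight of $A$ in the closed interval between $z$ and $y$. To be visited, $y$ must be the highest item of $A$ in that interval, which has probability $v_y/S_y$. On each side of $z$, the nearest item contributes at most $1$. Every other item contributes at most $\ln(S_y/(S_y-v_y))$, and these terms telescope. If $z\in A$, both sides start at $z$ itself.

(b) By (a), class $i$ contributes at most $2+2(\gamma^i+1)\ln2\le4\gamma^i$. Sum over $i\le c$. ∎

### A.2 The Nested-Window Sequence

By §2.2, it suffices to prove the lower bounds of §3 for treaps.

Fix integers $K,\sigma\ge1$ and $a_1>\dots>a_K\ge K\sigma$. Choose $z$ uniformly from $\{\frac12,\frac32,\dots,2^{a_1}-\frac12\}$. Let $Q(j)$ be the open dyadic interval of length $2^j$ that contains $z$.

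For $i=1,\dots,K$, *phase $i$* inserts the integers in $Q(a_i)$ that are divisible by $2^{(i-1)\sigma}$ but not by $2^{i\sigma}$. A fair coin decides whether they arrive in increasing or decreasing order. Let $A_i$ be the set of the $2^\sigma-1$ keys of phase $i$ that lie in $Q(i\sigma)$. After the last phase, delete all keys outside $A_1\cup\dots\cup A_K$.

The sequence inserts fewer than $2^{a_1}$ keys and ends with $K(2^\sigma-1)$ keys.

**Lemma A.1.** Consider a frozen online treap. Suppose that, for each $i\ge2$, every key of phase $i$ has expected depth at most $(a_{i-1}-a_i)/16$ immediately after its insertion. Then, for some outcome of the sequence, some remaining key has expected depth at least $K\sigma/32$.

*Proof.* Call a key of phase $i$ *tall* if it is higher than every key of an earlier phase in $Q(a_i)$. All keys of phase $1$ are tall.

*Step 1: for every $i$ and $j$, the $j$-th key of phase $i$ is tall with probability at least $1/8$.*

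Let $i\ge2$ and $\Delta=a_{i-1}-a_i$. Given the history before phase $i$, the window $Q(a_i)$ is uniform among $2^\Delta$ disjoint intervals, each containing an earlier key. Let $v$ be the highest earlier key in the window. Different windows give different $v$, and fewer than $2^{\Delta-1}$ nodes have depth less than $\Delta$. So, with probability at least $1/2$, $v$ has at least $\Delta-1$ proper ancestors before the phase. All of them lie outside the window.

Therefore, with probability at least $1/4$, at least $(\Delta-1)/2$ of these ancestors lie on the side toward which the insertions advance. Suppose this happens and the $j$-th key $x$ is not tall, so that $x$ is lower than $v$.

Let $u$ be an ancestor of $v$ on that side. When $x$ is inserted, all keys between $x$ and $u$ come from earlier phases. Those inside the window are no higher than $v$. Those outside it lie between $v$ and $u$, and so are lower than $u$. Thus $u$ is an ancestor of $x$, and $x$ has depth more than $\Delta/2$. By Markov's inequality, this has probability at most $1/8$. Hence $x$ is tall with probability at least $1/4-1/8$.

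*Step 2: each phase contributes at least $\sigma/16$ to the expected final search cost of $z$.*

Given the history through phase $i$, the point $z$ is still uniform in $Q(a_i)$. The possible sets $A_i$ partition the keys of the phase into equal parts. By Step 1, the number $h$ of tall keys in $A_i$ satisfies $\mathbb E h\ge(2^\sigma-1)/8\ge2^\sigma/16$.

Condition also on $Q(i\sigma)$. The tall keys cut it into $h+1$ gaps, each containing $z$ with probability at least $2^{-\sigma}$. By concavity, the entropy of the gap is smallest when $h$ of these probabilities equal $2^{-\sigma}$, so it is at least $h\sigma2^{-\sigma}$. Search paths form a prefix code for the gaps. Hence the search for $z$ in the treap of these $h$ keys visits at least $h\sigma2^{-\sigma}$ nodes in expectation.

Each visited node $y$ is also visited in the final treap. Indeed, $y$ is higher than the earlier keys in $Q(i\sigma)$ and than the keys of $A_i$ that are not tall, and no later key lies in $Q(i\sigma)$. This proves Step 2.

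Summing over the phases, we can fix an outcome of the sequence for which the search for $z$ has expected cost at least $K\sigma/16$. That search ends at the predecessor or the successor of $z$. One of these two keys has expected depth at least $K\sigma/32$. ∎

### A.3 Proof of Theorem 3.1

Give the $j$-th inserted item score $2^j$, or rank $1$. Its rarity on arrival is at most $2$, so its expected depth is then at most $2C$. Lemma A.1 with $\sigma=1$, $K=n$, and $a_i=K+(K-i)\lceil32C\rceil$ gives $R(n)\ge n/32$.

The second bound is a counting argument in the style of Bentley and Saxe [3]. Insert $n$ increasing keys with the same predictions. In the final tree, encode a node by the set of depths of itself and its smaller ancestors. This set determines the node.

The smaller ancestors of a key never change after its insertion, so the size of its set equals its depth on arrival. By Markov's inequality, with probability at least $1-\frac12-\frac14$ the set has at most $4C$ elements, each at most $4R(n)$. There are at most $(4R(n))^{4C}$ such nonempty sets. Hence $n/4\le(4R(n))^{4C}$. ∎

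### A.4 Proof of Theorem 3.2

*Lower bound.* Every tree on $n$ keys has average depth $\Omega(\log n)$, so $R(n)=\Omega(\log n)$. Set
$$\sigma=\Big\lfloor\frac{\log n}2\Big\rfloor,\qquad K=\Big\lfloor\frac{\log(\log N/\log n)}{\log(100C)}\Big\rfloor,\qquad a_i=\lceil49C\rceil^{K-i}K\sigma .$$
It remains to show that $R(n)\ge K\sigma/32$ when $K\ge1$.

Give each key of phase $i$ frequency $4^{-a_i}$. The frequencies sum to at most $\sum_i2^{-a_i}\le1$. For $i\ge2$, consistency bounds the expected depth of such a key by $3Ca_i\le(a_{i-1}-a_i)/16$.

We have $a_1\le(100C)^K\log n\le\log N$, so fewer than $N$ keys are inserted. Also $K\le\log\log N\le\log n\le\sqrt n$, so at most $K\sqrt n\le n$ keys remain. Lemma A.1 gives the bound.

*Upper bound.* Let $\gamma=\lfloor C/8\rfloor$, and let $n_x$ be the size of the dictionary just after $x$ arrives. Permanently assign $x$ to the least class $c\ge1$ with $2^{\gamma^c}\ge\min\{1/\hat f_x,n_x\}$, and use the priorities of Lemma 2.2(b).

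For any $M$, at most $M$ stored items have $\hat f_x\ge1/M$. At most $M$ stored items have $n_x\le M$, because all of them were present when the last of them arrived. So the class sizes satisfy Lemma 2.2(b), and an item of class $c$ has expected depth at most $8\gamma^c\le C\log(2/\hat f_x)$.

For robustness, the classes with $\gamma^c\le\log n$ contribute $O(\log n)$ in total. There are at most $2+\log(\log N/\log n)/\log\gamma$ other nonempty classes. Each contributes at most $2+2\ln n$ by Lemma 2.2(a). ∎

### A.5 Proof of Theorem 4.1

Tiers and slots do not depend on the variables $E_x$, so Lemma 2.2(a) applies to each tier. For $1\le s\le n$ we have $L\le q_s\le L+1$. The warm weights $1/s$ are at least $1/n$, and their total is
$$V\le(L+1)(1+\ln n)\le(L+1)^2 .$$
Every search therefore has expected cost at most
$$L+\big(2+2\ln(n(L+1)^2)\big)+(2+2\ln n)\le4\log n+O(1).\tag{1}$$

For consistency, let $x$ occupy cell $(b,s)$ and put $\lambda=W/w_x$. If $x$ is hot, its expected depth is at most $1+2\ln\lambda$.

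Otherwise, all $L$ hot items have score at least $w_x$. They contribute at most $2+2\ln\lambda$ to the search. Moreover $\lambda\ge L+1$, so $V\le\lambda^2$.

- *Suppose $x$ is warm.* Its bucket has at least $s$ items, each of score more than $w_x/2$. So $s\le2\lambda$, and the warm items contribute at most $1+2\ln(sV)\le1+2\ln(2\lambda^3)$.

- *Suppose $x$ is cold.* Its cell is unmarked, so at least $L$ nonempty buckets have index above $b$. Then $W\ge2^{b+L}>w_xn/2$, which gives $n\le2\lambda$. The warm items contribute at most $2+2\ln(2\lambda^3)$, and the cold items at most $1+2\ln(2\lambda)$.

In every case, the total is at most $5+4\ln2+10\ln\lambda\le8\log(2\lambda)$. ∎

### A.6 Proof of Theorem 4.2

The priority rule never uses the keys. Consider an update that changes the size between $k$ and $k+1$, with $k\ge1$. A surviving item changes priority only for one of four reasons, and each reason applies to at most one item.

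1. *It enters or leaves the hot tier.* The hot survivors form a prefix of the survivors in score order, and the length of this prefix changes by at most one.
2. *It moves to a freed slot.*
3. *Its mark flips because its row gains or loses a cell.* Exactly one cell is added or removed.
4. *Its mark flips because a quota changes.* Survivors occupy slots $s\le k$ in the smaller state. The quota $q_s$ changes, by one, exactly when $k+s$ is a power of two. The interval $(k,2k]$ contains exactly one power of two.

Store each bucket as a doubly linked list. Keep the score order and each row in order-statistic trees, and index the buckets and rows by balanced trees. This takes $O(n)$ space and identifies the affected items in $O(\log n)$ time.

To update the treap, first remove all affected items and then insert those that belong to the new state. Each of these $O(1)$ operations takes time proportional to one plus the length of the item's search path in the treap without it. Every intermediate treap is a subset of the old or the new configuration, and the proof of (1) applies to subsets. ∎

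### A.7 Proof of Proposition 4.3

Maintain the grid of §4.1 and the numbering from the start of §4. Suppose $x$ has number $i$ and occupies the $j$-th cell of row $s$, counted from the largest bucket. Let $J$ be the least term of the tower sequence $1,2,4,16,65536,\dots$ with $J\ge j$. Set
$$\hat f_x=\frac15\Big(\frac1{(sJ)^2}+\frac1{i^2}\Big).$$

At most $J$ items of a row share a value $J$, and $\sum_J1/J\le2$. So the values sum to at most $\frac15\cdot3\cdot\frac{\pi^2}6<1$. Clearly $\hat f_x\ge1/(5n^2)$.

As in A.5, $W/w_x\ge\max\{s/2,2^{j-2}\}$. Since $\log J<j$, it follows that $\log(1/\hat f_x)=O(\log(2W/w_x))$.

An update changes the number of at most one survivor and the slot of at most one. It also shifts positions by at most one in a single row. This changes $J$ for at most one cell per tower term up to $n$. ∎

### A.8 Proof of Theorem 5.1

**(a)** Let $\gamma=\lfloor C/8\rfloor$. Keep the item of rank $r$ in the least class $c\ge1$ with $r\le2^{\gamma^c}$. By Lemma 2.2(b), its expected depth is at most $8\gamma^c\le C\log(2r)$. All nonempty classes but the last have $\gamma^c<\log n$, which gives robustness $O(\log n)$. An update moves at most one item across each boundary $2^{\gamma^c}<n$, and there are at most $\log\log n/\log\gamma$ such boundaries.

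**(b)** After insertion $t$, the $i$-th item has rank $t-i+1$. If that insertion changes the item's priority, we say that the change occurs *at rank* $t-i+1$. Define
$$g(r)=\frac{\mathbb E[\text{number of changes at rank }r]}{(1-\varepsilon)n},\qquad\rho=\sum_rg(r),$$
and write $g(I)$ for the sum of $g$ over an interval $I$. The expected recourse per insertion is $(1-\varepsilon)\rho$.

Let $K$ be the power of two in $[3C/\varepsilon,6C/\varepsilon)$. For an integer $a\ge1$, put
$$m=2^a,\qquad P=m^K,\qquad\ell=2Ka,\qquad M=2^{2\ell}=m^{4K}.$$
We claim that whenever $M\le\varepsilon n$,
$$g((m,M])\ge1-2\varepsilon-\frac{4K^2(1+\rho)}a.\tag{2}$$

*Step 1: an item of rank $m$ is near the top.* Fix an item $x$ and the time at which it has rank $m$. Let $Z$ count the stored items with priority at least that of $x$, including $x$ itself.

Give $x$ the largest key, and order the other keys uniformly at random. By key-obliviousness, the priorities are independent of this order. Scan the other $Z-1$ items leftward from $x$. Every running maximum is an ancestor of $x$, so the expected depth of $x$, given the priorities, is at least $1+\sum_{i<Z}1/i\ge\ln Z$.

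Consistency gives $\mathbb E\ln Z\le2Ca$. Call $x$ *good* if $Z\le P$. By Markov's inequality, $x$ fails to be good with probability at most $2C/(K\ln2)\le\varepsilon$. This probability does not depend on the keys.

*Step 2: a random chain.* Choose a time $t$ uniformly from $\{M,\dots,n\}$. There are at least $(1-\varepsilon)n$ choices. So, for fixed $r'\le r\le M$,
$$\Pr[\text{the item of rank }r\text{ at time }t\text{ was changed at rank }r']\le g(r').\tag{3}$$

For each $j=\ell,\dots,2\ell-1$, cut the *octave* $[2^j,2^{j+1})$ into $2K$ consecutive blocks of $B_j=2^j/(2K)$ integers. Choose one rank uniformly and independently from each of the second, fourth, …, $2K$-th blocks. The $k=K\ell$ items with these ranks at time $t$ form the *chain*. Write $r_u$ for the rank of chain item $u$ at time $t$.

Give the chain the $k$ smallest keys, in order from oldest to newest. By key-obliviousness, the priorities are independent of $t$ and of the chosen ranks.

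Call a chain item a *record* if, at time $t$, its priority exceeds that of every older chain item. All records lie on the search path of the oldest chain item. Therefore
$$\mathbb E[\text{number of records}]\le C\log(2M)\le3C\ell\le\varepsilon k.\tag{4}$$

*Step 3: few items fail to be records.* Let $\tau_u=t-r_u+m$ be the time at which $u$ had rank $m$. If $u$ is not a record, at least one of the following holds.

- (i) $u$ is not good.
- (ii) $u$ changed priority during $(\tau_u,t]$.
- (iii) $u$ is good, and at time $\tau_u$ some older chain item had priority at least that of $u$.
- (iv) Some older chain item changed priority during $(\tau_u,t]$.

Event (i) has probability at most $\varepsilon$ by Step 1. Event (ii) has probability at most $g((m,M])$ by (3).

For (iii), condition on $t$, on $r_u$, and on all priorities. At most $P$ items can cause the event, and the other chain ranks are still uniform in their blocks. So its probability is at most
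$$\sum_{j\ge\ell}\frac{KP}{B_j}=\frac{4K^2}{P}\le\frac{4K^2}a .$$

For (iv), let $v$ be a chain item in octave $j$ that is older than $u$. An unchosen block precedes the block of $v$, so $r_v-r_u>B_j$. A change to $v$ during $(\tau_u,t]$ therefore occurs at a rank in
$$(r_v-r_u,\ r_v]\subseteq I_j:=(B_j,\ 2^{j+1}).$$
Given $r_u$, a fixed integer lies in $(r_v-r_u,r_v]$ with probability at most $r_u/B_j$. By (3), the probability of such a change, given $r_u$, is at most $(r_u/B_j)\,g(I_j)$.

The ranks of the chain items newer than $v$ sum to at most $K2^{j+2}=8K^2B_j$. Each octave contains $K$ chain items. Each rank lies in at most $\log(4K)\le K$ of the intervals $I_j$. So the expected number of items $u$ satisfying (iv) is at most
$$8K^4\rho=k\cdot\frac{4K^2\rho}a .$$

Combining the four bounds with (4) and dividing by $k$ proves (2).

*Step 4: summing over scales.* We may assume $\rho\le\log\log n$, since otherwise the theorem holds. Let $a_0=\lceil4K^2(1+\log\log n)/\varepsilon\rceil$, and apply (2) with $a=(4K)^ia_0$ for $i=0,1,\dots$ while $M\le\varepsilon n$.

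The resulting intervals $(m,M]$ are disjoint, and each has $g((m,M])\ge1-3\varepsilon$. There are $(1-o(1))\log\log n/\log(4K)$ of them. The theorem follows because $4K\le24C/\varepsilon$ and $(1-\varepsilon)(1-3\varepsilon)\ge1-4\varepsilon$. ∎

### A.9 Proof of Theorem 5.2

We first record a counting bound. For integers $1\le d\le D$, a skip list has at most
$$\sum_{i\le d}\binom Di\le(eD/d)^d\tag{5}$$
items whose search takes fewer than $D$ steps, fewer than $d$ of them down. To see this, append one down step to the search and pad it to length $D$ with right steps. The resulting string determines the item.

Let $\gamma=\lceil1000C^2\rceil$. For an integer $a\ge1$, put
$$m=2^a,\qquad M=2^{\gamma a},\qquad q=M/2,\qquad\ell=\lceil16C\rceil a,$$
and assume $M\le n/2$. An item has expected search cost at most $\ell/8$ at rank $m$, and at most $\gamma\ell/8$ at every rank up to $M$.

Consider the *group* of items inserted at times $u+1,\dots,u+q$, where $t=u+M\le n$. We claim that, in expectation, more than $q/4$ of them change height at a rank in $(m,M]$.

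Suppose not. Call a group item *good* if all of the following hold:

- its search cost is less than $\ell$ when it has rank $m$;
- its search cost is less than $\gamma\ell$ at time $t$;
- its height does not change between these two times.

By Markov's inequality, the number $G$ of good items satisfies $\mathbb EG\ge q-q/8-q/8-q/4=q/2$.

At time $t$, the heights of the good items lie in the top $\gamma\ell$ levels. Divide these levels into $\gamma$ strips of $\ell$ levels. Let $X$ count the pairs $(x,y)$ of good items in the same strip such that $x$ is older than $y$ or equal to it. Then $X\ge G^2/(2\gamma)$ by the Cauchy–Schwarz inequality, so $\mathbb EX\ge q^2/(8\gamma)$.

For an upper bound, fix a group item $y$ and consider the time at which it has rank $m$. If $(x,y)$ is counted, both items already have the heights they will have at time $t$. The search for $y$ takes fewer than $\ell$ down steps, so the search for $x$ takes fewer than $2\ell$.

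By (5), at most $(e\gamma^2)^{2\ell}$ such items $x$ have cost less than $2\gamma^2\ell$ at that time. By Markov's inequality, the expected number of stored group items with cost at least $2\gamma^2\ell$ at that time is at most $q/(16\gamma)$. Summing over $y$ gives
$$\frac{q^2}{8\gamma}\le q\Big((e\gamma^2)^{2\ell}+\frac q{16\gamma}\Big),\qquad\text{so}\qquad q\le16\gamma(e\gamma^2)^{2\ell}.$$
Take logarithms, divide by $a$, and use $\log\gamma\le10C$. We obtain
$$\gamma\le5+\log\gamma+34C\log(e\gamma^2)\le763C^2,$$
which is a contradiction. This proves the claim.

There are at least $\lfloor n/q\rfloor-1\ge n/(2q)$ disjoint groups. Hence at least $n/8$ changes occur at ranks in $(m,M]$ in expectation. Taking $a=1,\gamma,\gamma^2,\dots$ gives $\lfloor\log\log(n/2)/\log\gamma\rfloor$ disjoint intervals of this kind, and the theorem follows. ∎
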